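\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\dt}{\nabla_\theta}

\title{Policy Gradient for Coherent Risk from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tamar, Chow, Ghavamzadeh and Mannor expressed the policy gradient of a coherent risk measure through an arbitrary saddle point of a Lagrangian. Their proof calls on the saddle-point envelope theorem of Milgrom and Segal. In this work, we derive the formula directly from \emph{one inequality} and a counting argument. The worst-case density stays fixed throughout, so the argument needs no equidifferentiability, compactness or duality theory. Read as a claim about every policy parameter, the formula is false, already for conditional value at risk (CVaR). We prove, under the original assumptions, that it holds for all saddle points wherever the gradient exists, apart from a null set of codimension at least one. If the equality constraints are independent, the gradient exists almost everywhere. Examples show that none of these qualifications can be dropped. The same argument covers static and Markov dynamic risk.
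\end{abstract}

\section{Introduction}

A risk-averse learner judges a policy by a \emph{risk measure} of its random cost. To improve the policy by gradient descent, the learner must differentiate that risk with respect to the policy parameter. For a \emph{coherent} risk measure~\cite{artzner}, the risk is the value of a convex program over reweightings of the outcomes, and the parameter enters both the objective and the constraints.

The main theorem of Tamar, Chow, Ghavamzadeh and Mannor~\cite[Theorem~4.2]{tamar} says that one may freeze any saddle point of the Lagrangian of this program and differentiate what remains. Their sampling estimators and their formula for dynamic risk rest on it. The difficulty is that saddle points need not be unique, and can jump as the parameter moves.

Our observation is that only the \emph{multipliers} have to be followed. We fix the optimal density at one parameter and test it against the multipliers at nearby parameters. The Lagrangian is affine in the multipliers, so the resulting inequality can be expanded using just the definition of a derivative. If the formula fails at a point, then no nearby multiplier occurs in a small cone of parameters with that point as its vertex. There are few such vertices. We obtain:
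\begin{itemize}
\item A short, self-contained proof of the static gradient formula, with one exceptional set serving all saddle points.
\item Conditions under which the gradient exists, and examples showing why the statement in~\cite{tamar} has to be qualified.
\item The gradient formula for Markov coherent risk, from the same lemma.
\end{itemize}

\paragraph{Related Work}
The proof in~\cite{tamar} delegates the work to Theorem~4 of Milgrom and Segal~\cite{ms}. The extensions to dynamic convex risk~\cite{coache} and to Bayesian risk~\cite{wang} also build on~\cite{ms}. The proof of that theorem is the closest earlier argument, and the simplest we know. For a scalar parameter and a chosen selection of saddle points, it discards the countably many isolated points of the graph of the selection. It then squeezes the increment of the value between two increments of the Lagrangian, one with a moving multiplier and one with a moving primal variable. To pass to the limit, it assumes that the Lagrangians are equidifferentiable and that their derivatives are continuous in each variable. Its conclusion holds almost everywhere.

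Our inequality is one half of that squeeze, and the idea of removing an exceptional set by countability is also due to~\cite{ms}. The simplification is that \emph{the other half is unnecessary}. With it go equidifferentiability and continuity in the primal variable, which the assumptions of~\cite{tamar} do not in fact supply. No passage from lines to $\R^K$, or from one selection to all saddle points, is needed either. Our count uses the classical fact that a set has few points at which it locally misses a cone (see~\cite[Chapter~IX]{saks}); we prove the case we need.

For smoother data, directional derivatives of the value at a prescribed parameter are classical~\cite{golshtein,ms,marimon}. Our Proposition~\ref{prop:exist}, on the existence of the gradient, uses those standard arguments, and we claim no novelty for it. Bolte, Pauwels and Traor\'e~\cite{bolte} treat nonunique solutions for definable programs. Ramadan, Dinenis and Anitescu~\cite{ramadan} note that the Lagrangian gradient need not even be a Clarke subgradient when both the primal and the dual solution are nonunique. Our Example~2 shows this for a risk envelope.

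\section{Preliminaries}

As in~\cite{tamar}, the sample space $\Omega$ is finite, $P_\theta$ is a distribution on $\Omega$ indexed by $\theta\in\R^K$, and $Z:\Omega\to\R$ is a cost. For $\xi\in\R_+^\Omega$, write $\E_\xi[Z]=\sum_\omega P_\theta(\omega)\xi(\omega)Z(\omega)$. The Euclidean norm is $|\cdot|$.

\subsection{Coherent Risk Measures}

We take a coherent risk measure to be given in its dual form~\cite{shapiro},
\begin{equation}\label{eq:risk}
\rho(Z)=\max_{\xi\in\U(P_\theta)}\E_\xi[Z],
\end{equation}
where the \emph{risk envelope} $\U(P_\theta)$ is a convex compact set of densities. We work under Assumption~2.2 of~\cite{tamar}, in the following form.\footnote{Two derivatives in $p$ are assumed in~\cite{tamar}; one suffices. The smoothness condition there is written for probability vectors $\xi$ but is applied to the argument of the Lagrangian, so we state it for $\xi\ge0$. Of the conditions on $g_e$ and $f_i$, Theorem~\ref{thm:static} uses only differentiability in $p$.}

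\begin{assumption}[Form of the Risk Envelope]\label{ass:env}
There are finite sets $\cE$ and $\cI$ such that
\[
\U(p)=\Big\{\xi\ge0:\ \sum_\omega \xi(\omega)p(\omega)=1,\quad g_e(\xi,p)=0\ \ (e\in\cE),\quad f_i(\xi,p)\le0\ \ (i\in\cI)\Big\},
\]
with $g_e$ affine and $f_i$ convex in $\xi\in\R^\Omega$. For each $\theta$, some $\bar\xi\in\U(P_\theta)$ satisfies all the inequalities strictly. For each $\xi\ge0$, the functions $g_e$ and $f_i$ are differentiable in $p$, and these derivatives are uniformly bounded when $\xi$ ranges over a bounded set.
\end{assumption}

We call the envelope \emph{regular} if, for each $\theta$, the vectors $P_\theta$ and $\nabla_\xi g_e(\cdot,P_\theta)$, $e\in\cE$, are linearly independent. This is automatic when $\cE=\emptyset$, as for CVaR.

\subsection{Dynamic Risk Measures}

Consider a Markov decision process with finite state and action spaces, cost $C(x)$, transitions $P(x'|x,a)$, discount $\gamma\in(0,1)$ and policy $\mu_\theta(a|x)$. Put $P_\theta(x'|x)=\sum_a\mu_\theta(a|x)P(x'|x,a)$. Each state $x$ has its own envelope, satisfying Assumption~\ref{ass:env} on the support of $P_\theta(\cdot|x)$. Let $\rho_{x,\theta}$ be the corresponding risk~\eqref{eq:risk}. The \emph{Markov coherent risk}~\cite{rusz} is the solution of
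\begin{equation}\label{eq:bellman}
V_\theta(x)=C(x)+\gamma\,\rho_{x,\theta}(V_\theta).
\end{equation}
As a maximum of expectations, $\rho_{x,\theta}$ is $1$-Lipschitz in $\|\cdot\|_\infty$. Hence the solution exists, is unique, and satisfies $\|V_\theta\|_\infty\le\|C\|_\infty/(1-\gamma)$.

\section{Problem Formulation}

Let $J(\theta)$ denote the value of~\eqref{eq:risk}. We seek $\nabla J(\theta)$ in the static case and $\dt V_\theta(x)$ in the dynamic case. Some parameters will have to be excluded, and we measure their size as follows.

Call a subset of $\R^K$ \emph{thin} if it is a countable union of sets $A$, each admitting a unit vector $u$ with
\begin{equation}\label{eq:thin}
|u\cdot(\theta'-\theta)|\le\tfrac12|\theta'-\theta|\qquad\text{for all }\theta,\theta'\in A.
\end{equation}
The closure of such an $A$ also satisfies~\eqref{eq:thin}, so it meets each line parallel to $u$ at most once. By Fubini's theorem, thin sets are Lebesgue null. In fact,~\eqref{eq:thin} makes $A$ a Lipschitz graph over a subset of $u^\perp$. Thin sets therefore have Hausdorff dimension at most $K-1$, and are countable when $K=1$.

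\section{Gradient Formula for Static Risk}

The condition on the parametrization is the one used in~\cite{tamar}.

\begin{assumption}\label{ass:lr}
For each $\omega\in\Omega$, the gradient $\dt\log P_\theta(\omega)$ exists and is bounded.
\end{assumption}

Collect the constraints in the vector
\[
c(\xi,\theta)=\Big(\sum_\omega\xi(\omega)P_\theta(\omega)-1,\ \big(g_e(\xi,P_\theta)\big)_{e\in\cE},\ \big(f_i(\xi,P_\theta)\big)_{i\in\cI}\Big).
\]
For $\xi\ge0$ and $\lambda=(\lambda^\cP,\lambda^\cE,\lambda^\cI)\in\Lambda=\R\times\R^\cE\times\R_+^\cI$, the Lagrangian is
\begin{equation}\label{eq:lag}
L_\theta(\xi,\lambda)=\E_\xi[Z]-\lambda\cdot c(\xi,\theta).
\end{equation}
A pair $(\xi,\lambda)$ is a \emph{saddle point} at $\theta$, and $\lambda$ is then a \emph{multiplier} at $\theta$, if
\begin{equation}\label{eq:saddle}
L_\theta(\xi',\lambda)\le L_\theta(\xi,\lambda)\le L_\theta(\xi,\lambda')\qquad\text{for all }\xi',\lambda'.
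\end{equation}
The right inequality forces $\xi$ to be feasible with $\lambda\cdot c(\xi,\theta)=0$. The left one then shows that $\xi$ is optimal. Thus $L_\theta(\xi,\lambda)=J(\theta)$ at every saddle point.

\begin{theorem}\label{thm:static}
Under Assumptions~\ref{ass:env} and~\ref{ass:lr}, there is a thin set $N\subset\R^K$ with the following property. If $\theta\notin N$ and $\nabla J(\theta)$ exists, then every saddle point $(\xi,\lambda)$ at $\theta$ satisfies
\begin{equation}\label{eq:formula}
\nabla J(\theta)=\E_{\xi}\big[\dt\log P_\theta(\omega)\,(Z-\lambda^\cP)\big]
-\sum_{e\in\cE}\lambda^\cE(e)\,\dt g_e(\xi,P_\theta)
-\sum_{i\in\cI}\lambda^\cI(i)\,\dt f_i(\xi,P_\theta).
\end{equation}
\end{theorem}

The whole proof is in Appendix~\ref{app:static}. For $K=1$, the idea is as follows. If the right side of~\eqref{eq:formula} exceeds $J'(\theta)$, then by~\eqref{eq:saddle} nothing close to $\lambda$ can be a multiplier just to the right of $\theta$. So $\theta$ is the largest parameter among the parameter--multiplier pairs in some rational box, and there are only countably many boxes.

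Whether the gradient exists is a separate question, which the next proposition answers. It is proved in Appendix~\ref{app:exist} and is not used in Theorem~\ref{thm:static}.

\begin{proposition}\label{prop:exist}
Suppose that Assumptions~\ref{ass:env} and~\ref{ass:lr} hold and that the envelope is regular.
\begin{enumerate}
\item[(i)] $J$ is locally Lipschitz. Consequently, for almost every $\theta$, the gradient exists and~\eqref{eq:formula} holds for every saddle point.
\item[(ii)] Suppose also that $\nabla_pg_e$ and $\nabla_pf_i$ are continuous in $(\xi,p)$. Then the same conclusion holds at every $\theta$ where all saddle points give the same right side in~\eqref{eq:formula}.
\end{enumerate}
\end{proposition}

The condition on $\theta$ in (ii) is plainly necessary. For such constraints, the statement of~\cite{tamar} therefore holds at every parameter where it is unambiguous.\footnote{The continuity in (ii), which the route through~\cite{ms} also needs in $\xi$, does not follow from Assumption~\ref{ass:env}. Put $y=\xi(1)-1$ and $t=p(1)-\frac12$. Let $f=y^2(1+\varphi(t/y^2))-1$, with $f=-1$ at $y=0$, where $\varphi$ is smooth and compactly supported and $\varphi'(0)\ne0$. With $s=t/y^2$ we have $\partial_y^2f=2+2\varphi(s)-2s\varphi'(s)+4s^2\varphi''(s)$, so $f$ is convex in $\xi$ once $\varphi$ is scaled down. It is smooth in $t$ with bounded derivative. Yet at $t=0$ this derivative is $\varphi'(0)$ for $y\neq0$ and $0$ for $y=0$.}

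Regularity is implicit in~\cite{tamar}, where the set of saddle points is taken to be nonempty and bounded (see the discussion after Proposition~4.4 there). Indeed, a linear dependence among the equality constraints would give a whole line of multipliers. The following examples satisfy both assumptions and show that our qualifications are needed.

\subsection{Example 1: CVaR}

The gradient need not exist everywhere. Let $\Omega=\{0,1\}$, $Z(\omega)=\omega$ and $P_\theta(1)=e^\theta/(1+e^\theta)$. CVaR at level $\frac12$ has the constraints $\xi(\omega)\le2$, and
\[
J(\theta)=\min\{2P_\theta(1),1\}.
\]
At $\theta=0$ the one-sided derivatives are $\frac12$ and $0$. Thus \cite[Theorem~4.2]{tamar} cannot hold at every parameter.

\subsection{Example 2: A Constant Risk}

The set $N$ is needed even when $J$ is smooth. Let $\Omega=\{1,2,3\}$, $Z=(1,0,0)$ and
\[
P_\theta=\big(\tfrac13,\ \tfrac13+\tfrac16\sin\theta,\ \tfrac13-\tfrac16\sin\theta\big),\qquad
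f_1=\xi(1)-1,\qquad f_2=2-\xi(2)-\xi(3).
\]
For every $\theta$, the point $(\frac12,\frac54,\frac54)$ is strictly feasible and $(1,1,1)$ is optimal, so $J\equiv\frac13$. At $\theta=0$, take $\xi=(1,2,0)$, $\lambda^\cP=1$ and $\lambda^\cI=(0,\frac13)$. Both $L_0(\cdot,\lambda)$ and $L_0(\xi,\cdot)$ are identically $\frac13$, so this is a saddle point. The right side of~\eqref{eq:formula} is $-\frac13$, whereas $J'(0)=0$.

\subsection{Example 3: Dependent Equality Constraints}

Without regularity, the gradient can fail to exist on a set of positive measure. Choose a smooth $\varphi:\R\to[0,\frac14]$, with bounded derivative, whose zero set $F$ is nowhere dense and has positive measure. Let $\Omega=\{1,2\}$, $Z=(1,0)$ and $P_\theta(1)=\frac12+\varphi(\theta)$, and impose $\xi(1)+\xi(2)=2$. The point $(1,1)$ is always strictly feasible. Off $F$ it is the only feasible point, so $J\le\frac34$. On $F$ the point $(2,0)$ is feasible, so $J=1$. Hence $J$ is discontinuous at every point of $F$.

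\section{Gradient Formula for Dynamic Risk}

The argument for Theorem~\ref{thm:static} allows the cost to depend on $\theta$, so it applies directly to~\eqref{eq:bellman}.

\begin{assumption}\label{ass:pol}
For each $x$ and $a$, the gradient $\dt\log\mu_\theta(a|x)$ exists and is bounded.
\end{assumption}

For each state $x$, choose any saddle point $(\xi_x,\lambda_x)$ of~\eqref{eq:lag} with distribution $P_\theta(\cdot|x)$ and cost $V_\theta$. Define
\[
h_\theta(x,a)=\gamma\sum_{x'}P(x'|x,a)\bigg[\xi_x(x')\big(V_\theta(x')-\lambda_x^\cP\big)
-\sum_{e\in\cE}\lambda_x^\cE(e)\frac{\partial g_e}{\partial p(x')}
-\sum_{i\in\cI}\lambda_x^\cI(i)\frac{\partial f_i}{\partial p(x')}\bigg],
\]
with the partial derivatives evaluated at $(\xi_x,P_\theta(\cdot|x))$.

\begin{theorem}\label{thm:dynamic}
Under Assumptions~\ref{ass:env} and~\ref{ass:pol}, outside a thin set and wherever $\theta\mapsto V_\theta$ is differentiable, every choice of saddle points gives
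\[
\dt V_\theta(x)=\E\bigg[\sum_{t=0}^\infty\gamma^t\,\dt\log\mu_\theta(a_t|x_t)\,h_\theta(x_t,a_t)\ \bigg|\ x_0=x\bigg].
\]
Here $(x_t)$ has transition matrix $Q(x,x')=P_\theta(x'|x)\xi_x(x')$, and $a_t$ has law $\mu_\theta(\cdot|x_t)$ given $x_t$. If all the envelopes are regular, then $V_\theta$ is locally Lipschitz in $\theta$, and the formula holds for almost every $\theta$.
\end{theorem}

The proof is in Appendix~\ref{app:dynamic}. This is \cite[Theorem~5.2]{tamar}, with $h_\theta$ in the form given by Huang et al.~\cite{huang}. The expression printed in~\cite{tamar} omits $\gamma$ from the multiplier terms and multiplies the constraint derivatives by $\xi_x(x')$; both are corrected above. It also has a term $C(x)$, which contributes nothing because $\sum_a\dt\mu_\theta(a|x)=0$.

\section{Conclusion}

The gradient formulas for static and Markov coherent risk follow from testing one fixed density against nearby multipliers. They hold for all saddle points at once, outside a thin set, wherever the gradient exists. We have not addressed whether the iterates of a particular learning algorithm avoid that set. Example~2 shows that a convergence analysis has to consider this.

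\appendix

\section{Proof of Theorem~\ref{thm:static}}\label{app:static}

We state the argument for a general objective, so that it also serves the dynamic case.

\begin{lemma}\label{lem:main}
Let $L_\theta(\xi,\lambda)=b(\xi,\theta)-\lambda\cdot c(\xi,\theta)$, where $\xi$ ranges over any set and $\lambda$ over a subset of $\R^m$. Let $v:\R^K\to\R$ satisfy $v(\theta)=L_\theta(\xi,\lambda)$ at every saddle point. Call $\theta$ \emph{bad} if it has a saddle point $(\xi,\lambda)$ such that $v$, $b(\xi,\cdot)$ and $c(\xi,\cdot)$ are differentiable at $\theta$, but
\[
w:=\dt L_\theta(\xi,\lambda)-\nabla v(\theta)\neq0.
\]
Then the bad points form a thin set.
\end{lemma}

\begin{proof}
Let $(\xi,\lambda)$ be a saddle point at $\theta$, and let $\lambda'$ be a multiplier at $\theta'$. By~\eqref{eq:saddle}, we have $L_{\theta'}(\xi,\lambda')\le v(\theta')$ and $L_\theta(\xi,\lambda')\ge v(\theta)$. Hence
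\begin{equation}\label{eq:key}
L_{\theta'}(\xi,\lambda')-L_\theta(\xi,\lambda')\le v(\theta')-v(\theta).
\end{equation}

Now let $\theta$ be bad, fix $(\xi,\lambda)$ and $w$ as in the statement, and write $\delta=\theta'-\theta$. The left side of~\eqref{eq:key} equals
\[
\big[b(\xi,\theta')-b(\xi,\theta)\big]-\lambda'\cdot\big[c(\xi,\theta')-c(\xi,\theta)\big]
=\dt L_\theta(\xi,\lambda)\cdot\delta+o(|\delta|)
\]
as $(\theta',\lambda')\to(\theta,\lambda)$. So~\eqref{eq:key} gives $w\cdot\delta\le o(|\delta|)$. Choose an open box $B\ni(\theta,\lambda)$ with rational vertices on which this error is at most $\frac14|w||\delta|$. From a fixed countable dense set of unit vectors, choose $u$ within $\frac14$ of $w/|w|$. Then
\begin{equation}\label{eq:cone}
u\cdot(\theta'-\theta)\le\tfrac12|\theta'-\theta|
\qquad\text{whenever $(\theta',\lambda')\in B$ and $\lambda'$ is a multiplier at $\theta'$.}
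\end{equation}

Give $\theta$ the label $(u,B)$. If two bad points have the same label, each lies in $B$ together with its chosen multiplier. Thus~\eqref{eq:cone} applies to them in both orders, which is~\eqref{eq:thin}. There are countably many labels.
\end{proof}

To obtain Theorem~\ref{thm:static}, take $b(\xi,\theta)=\E_\xi[Z]$ and $v=J$, and let $N$ be the set of bad points. For fixed $\xi$, both $b$ and $c$ are differentiable in $\theta$ by the chain rule. Since $\dt P_\theta=P_\theta\dt\log P_\theta$, the vector $\dt L_\theta(\xi,\lambda)$ is the right side of~\eqref{eq:formula}. \qed

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

We use two textbook facts. First, a convex program with affine equalities has a saddle point if its optimum is attained and some feasible point satisfies all its inequalities strictly~\cite[Theorems~28.2 and~28.3]{rock}. This applies to~\eqref{eq:risk} at every $\theta$. Second, a locally Lipschitz function on $\R^K$ is differentiable almost everywhere (Rademacher's theorem~\cite{eg}).

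\paragraph{Part (i)}
Fix $\theta_0$ and a strictly feasible $\bar\xi$ at $\theta_0$. By regularity, for each sign vector $\sigma\in\{\pm1\}^{1+|\cE|}$ there is a direction $d_\sigma$ such that the equality components of $c(\bar\xi+\varepsilon d_\sigma,\theta_0)$ equal $-\varepsilon\sigma$ for all $\varepsilon$. Fix $\varepsilon>0$ so small that each $\xi_\sigma=\bar\xi+\varepsilon d_\sigma$ is nonnegative and has $f_i(\xi_\sigma,P_{\theta_0})\le-\varepsilon$ for all $i$. On a small closed ball $D$ around $\theta_0$, each component of each $c(\xi_\sigma,\cdot)$ stays within $\varepsilon/2$ of its value at $\theta_0$.

Given a saddle point $(\xi,\lambda)$ at $\theta\in D$, let $\sigma$ match the signs of $(\lambda^\cP,\lambda^\cE)$. Then
\[
\|Z\|_\infty\ge J(\theta)\ge L_\theta(\xi_\sigma,\lambda)\ge-\|\xi_\sigma\|_\infty\|Z\|_\infty+\tfrac\varepsilon2\|\lambda\|_1 .
\]
So $\|\lambda\|_1$ is at most a constant times $\|Z\|_\infty$. Also, $\xi(\omega)\le1/P_\theta(\omega)$ is bounded on $D$. The map $\theta\mapsto P_\theta$ is Lipschitz by Assumption~\ref{ass:lr}. By Assumption~\ref{ass:env}, so is $c(\xi,\cdot)$, uniformly over bounded $\xi$. Thus~\eqref{eq:key}, applied in both orders, yields
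\begin{equation}\label{eq:lip}
|J(\theta')-J(\theta)|\le\kappa\,\|Z\|_\infty\,|\theta'-\theta|\qquad(\theta,\theta'\in D),
\end{equation}
with $\kappa$ and $D$ independent of $Z$. Rademacher's theorem and Theorem~\ref{thm:static} complete the proof.

\paragraph{Part (ii)}
Let $G$ be the common value of the right side of~\eqref{eq:formula} at $\theta$. Take any sequence $\theta_n\to\theta$ with $\theta_n\neq\theta$, and saddle points $(\xi_n,\lambda_n)$ at $\theta_n$. They are bounded by Part~(i), so along a subsequence they converge to some $(\xi,\lambda)$. The constraints are continuous in $\xi$ and locally uniformly Lipschitz in $\theta$, so $L$ is jointly continuous. Hence $(\xi,\lambda)$ is a saddle point at $\theta$. By~\eqref{eq:key},
\[
L_{\theta_n}(\xi,\lambda_n)-L_\theta(\xi,\lambda_n)\le J(\theta_n)-J(\theta)\le L_{\theta_n}(\xi_n,\lambda)-L_\theta(\xi_n,\lambda).
\]
Apply the mean value theorem in $p$ on the segment from $P_\theta$ to $P_{\theta_n}$. By the assumed continuity, both outer terms equal $G\cdot(\theta_n-\theta)+o(|\theta_n-\theta|)$. Every sequence has such a subsequence, so $\nabla J(\theta)$ exists and equals $G$. \qed

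\section{Proof of Theorem~\ref{thm:dynamic}}\label{app:dynamic}

By Assumption~\ref{ass:pol}, the support of $P_\theta(\cdot|x)$ does not depend on $\theta$. On this support, $\dt\log P_\theta(x'|x)$ is a convex combination of the vectors $\dt\log\mu_\theta(a|x)$, so Assumption~\ref{ass:lr} holds there.

For each $x$, apply Lemma~\ref{lem:main} with
\[
b(\xi,\theta)=\sum_{x'}P_\theta(x'|x)\xi(x')V_\theta(x'),\qquad v(\theta)=\rho_{x,\theta}(V_\theta)=\frac{V_\theta(x)-C(x)}{\gamma}.
\]
The union of the resulting bad sets is thin. Outside it, wherever $V_\theta$ is differentiable, the product and chain rules give
\[
\dt V_\theta(x)=r(x)+\gamma\sum_{x'}Q(x,x')\,\dt V_\theta(x'),\qquad
r(x)=\sum_a\mu_\theta(a|x)\,\dt\log\mu_\theta(a|x)\,h_\theta(x,a).
\]
Each $\xi_x$ is feasible, so $Q$ is stochastic. Therefore $\dt V_\theta=\sum_{t\ge0}\gamma^tQ^tr$, which is the stated formula.

If the envelopes are regular, apply~\eqref{eq:lip} at each state with the fixed cost $Z=V_{\theta'}$. For $\theta,\theta'$ in a small ball, \eqref{eq:bellman} then gives
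\[
\|V_\theta-V_{\theta'}\|_\infty\le\gamma\|V_\theta-V_{\theta'}\|_\infty+\frac{\gamma\kappa\|C\|_\infty}{1-\gamma}\,|\theta-\theta'|.
\]
Since $\gamma<1$, the map $\theta\mapsto V_\theta$ is locally Lipschitz, and hence differentiable almost everywhere. \qed

\end{document}
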